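# Refresh Schedules for Parameter-Expanded Coordinate Descent in Variance-Component Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Parameter-expanded coordinate descent fits a variance-component model with the help of a stored copy of the covariance matrix. The PX-CD algorithm of Mathur, Moka and Botev refreshes this copy once per cycle, and their PXI-CD refreshes it after every coordinate. We ask when it should be refreshed, keeping the cyclic order and using the same schedule in every cycle. We judge a schedule by its worst-case slowdown, in cycles, relative to the MM algorithm at nondegenerate interior minima. With $d$ components, both existing algorithms have a slowdown of order $d$. We then allow several copies and a second, vector-valued expansion. If a fixed number $L$ of copies are refreshed within the cycle, the optimal slowdown has order $d^{1/(L+1)}$. With no limit on the copies, it has order $\log^2 d$, and order $\log d$ for commuting designs. A binary-tree schedule attains both logarithmic orders with one matrix factorization per cycle. It also satisfies a global descent inequality whose constant depends only on $d$.

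**Keywords:** linear mixed models; coordinate descent; MM algorithm; convergence rates

## 1. Introduction

Variance-component models attribute the variability of a response to several known sources [1]. Once the fixed effects are removed, the response is $y\sim\mathcal N(0,\Omega)$, where

$$\Omega=\sum_{i=0}^m\gamma_iV_i\in\mathbb R^{n\times n},\qquad \gamma_i\ge0 .$$

The *design* $V_0,\dots,V_m$ consists of nonzero positive semi-definite matrices, with $V_0=I$. The $d=m+1$ parameters are estimated by minimizing

$$G=y^\top\Omega^{-1}y+\ln\det\Omega .$$

The MM algorithm of Zhou et al. [2] replaces the log-determinant by its tangent plane and the quadratic form by a separable upper bound. Mathur, Moka and Botev [3] keep the quadratic form, take the tangent plane at an expanded parameter $C$, and minimize one coordinate at a time. Their PX-CD algorithm resets $C\leftarrow\Omega$ once per cycle, and their PXI-CD does so after each coordinate. In their full-rank experiments, both need far fewer iterations than MM. The timing of the reset also matters: at $m=100$, PXI-CD needs less than a third of the cycles of PX-CD, and about half of those of exact coordinate descent.

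This suggests a question. *When should the expanded parameter be refreshed, and can any schedule guarantee that the method is never much slower than MM?* For parameter-expanded EM, a comparison with ordinary EM is classical [4]. We know of no counterpart for PX-CD.

We answer the question for schedules that repeat in every cycle and use exact line searches. We allow several copies of $C$, and a copy may expand the quadratic form as well as the log-determinant. The *slowdown* is the largest ratio between the relaxation time of the schedule and that of MM, over all nondegenerate interior minima. Theorems 1–3 give the following orders.

| Schedule | Slowdown |
|---|---|
| PX-CD and PXI-CD | $\Theta(d)$ |
| Best with $L$ copies refreshed within the cycle, $L$ fixed | $\Theta(d^{1/(L+1)})$ |
| Best of all schedules | $\Theta(\log^2d)$ |
| Best of all schedules, commuting designs | $\Theta(\log d)$ |

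For the unmodified surrogate of [3], the best refresh period has order $\sqrt d$ among minima where the average information is at most a constant multiple of the Fisher information.

The closest earlier work concerns cyclic coordinate descent on convex functions. Sun and Ye [5] showed that it can be of order $d$ times slower than gradient descent, and our lower bounds start from their equicorrelated matrix. Logarithmic factors caused by triangular truncation appear in [6,7]. Known remedies include extrapolation [8] and a random update order [9], and randomized coordinate methods for differences of convex functions are analyzed in [10,11]. These works do not study where in a cyclic sweep the linearization should be renewed. We show that this choice reduces the gap from $d$ to $\log^2d$, with the order and the form of the line search unchanged. Our global bound needs neither convexity of $G$ nor a Lipschitz constant. Its chaining step, and the kernel in our $\log^2d$ lower bound, are adapted from the Rademacher–Menshov theorem and its extremal example [12].

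Section 2 defines the schedules and their local rates. Section 3 proves the upper bounds, and Section 4 the lower bounds. Section 5 evaluates exact rates for one design and relates them to the experiments in [3].

## 2. Refresh Schedules

We assume that $y$ lies in no proper subspace of the form $\sum_{i\in S}\operatorname{range}V_i$. This holds for almost every $y$. For $\Omega,C\succ0$, define

$$\alpha_i(\Omega)=\big(y^\top\Omega^{-1}V_i\Omega^{-1}y\big)^{1/2},\qquad \beta_i(\Omega)=\operatorname{tr}(\Omega^{-1}V_i)^{1/2},$$

so that $\partial_iG=\beta_i^2-\alpha_i^2$, and

$$D_1(\Omega,C)=\operatorname{tr}(C^{-1}\Omega)-\ln\det(C^{-1}\Omega)-n,$$

$$D_2(\Omega,C)=(\Omega^{-1}y-C^{-1}y)^\top\Omega\,(\Omega^{-1}y-C^{-1}y).$$

These are the Bregman divergences of $-\ln\det\Omega$ and $y^\top\Omega^{-1}y$. The surrogate of [3] is $G+D_1$.

A *copy* consists of a partition $\mathcal P_c$ of $\{0,\dots,m\}$ into intervals, called blocks, and weights $p_c,q_c\ge0$. Its matrix $C_c$ is reset to $\Omega$ at the start of each block. A *schedule* is a finite list of copies with $\sum_cp_c=1$ and $\theta:=\sum_cq_c\le1$. Its *depth* is the number of copies with more than one block. Each coordinate update minimizes

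$$G(\Omega)+\sum_c\big[p_cD_1(\Omega,C_c)+q_cD_2(\Omega,C_c)\big].\tag{1}$$

### 2.1. Implementation

Expanding (1) gives Algorithm 1. Its line search is that of [3], with a different linear coefficient.

**Algorithm 1** Coordinate descent with a refresh schedule.

```
input: y, [V_0, ..., V_m], a schedule, and γ > 0
Ω ← Σ_i γ_i V_i
repeat
    for i = 0, 1, ..., m do
        for each c such that i begins a block of P_c do C_c ← Ω
        t ← Σ_c [p_c β_i(C_c)² + q_c α_i(C_c)²] / (1 + θ)
        Ω_{-i} ← Ω − γ_i V_i
        γ_i ← argmin_{x ≥ 0} [yᵀ(Ω_{-i} + x V_i)⁻¹ y + x t]
        Ω ← Ω_{-i} + γ_i V_i
until converged
```

The first term of the line search is strictly convex or constant, and $t>0$, so the minimizer is unique (compare Lemma 1 of [3]). If $\Omega_{-i}$ is singular, our assumption on $y$ makes that term diverge as $x\downarrow0$. Hence $\Omega$ stays positive definite.

We use two families of schedules.

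* **PX-CD($b$)** has one copy, with $p=1$, $q=0$ and blocks of length $b\le d$. Thus $b=d$ is PX-CD and $b=1$ is PXI-CD.
* **PXT-CD($k,L$)**, the tree schedule, is defined for integers $k\ge2$ and $L\ge1$ with $k^{L+1}\ge d$. For $0\le\ell\le L+1$, let $\mathcal P_\ell$ have blocks of length $k^{L+1-\ell}$. Copy $0$ uses $\mathcal P_0$ with $(p,q)=(1,0)$. For $1\le\ell\le L$, copy $\ell$ uses $\mathcal P_\ell$ with $(p,q)=(0,1/L)$.

The last block of a partition may be shorter. The *binary tree* is the case $k=2$, $L+1=\lceil\log_2d\rceil$, with $d\ge3$.

Like PX-CD, a tree schedule factorizes one matrix per cycle. Its other copies only store the vector $\Omega^{-1}y$, which the line search already computes. They add $L$ quadratic forms to each coordinate update.

### 2.2. Local Rates

Define

$$F_{ij}=\operatorname{tr}(\Omega^{-1}V_i\Omega^{-1}V_j),\qquad B_{ij}=y^\top\Omega^{-1}V_i\Omega^{-1}V_j\Omega^{-1}y .$$

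These positive semi-definite matrices are twice the Fisher information and twice the average information. The Hessian of $G$ is $A=2B-F$. A *regular minimum* is a point $\hat\gamma>0$ with $\nabla G=0$ and $A\succ0$. At such a point $B\succ0$. Also $F\succ0$, since $Fv=0$ forces $\sum v_iV_i=0$ and hence $Av=0$.

Let $K^p_{ij}$ and $K^q_{ij}$ be the sums of $p_c$ and of $q_c$ over the copies that put $i$ and $j$ in one block. By the implicit function theorem, the cycle map is smooth near $\hat\gamma$. The Hessians of $D_1$ and $D_2$ are $F$ and $2B$. Linearizing the updates shows that the error $e$ changes over a cycle by the solution $\Delta$ of $Ae+M\Delta=0$, where $M$ is lower triangular and

$$M_{ij}=A_{ij}+K^p_{ij}F_{ij}+2K^q_{ij}B_{ij},\qquad j\le i.\tag{2}$$

The Jacobian is therefore $I-M^{-1}A$. With $\circ$ denoting the entrywise product,

$$S:=M+M^\top-A=K^p\circ F+2K^q\circ B+2(1+\theta)\operatorname{diag}B\succ0 .$$

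For an eigenpair $(\rho,x)$ of the Jacobian, put $f=x^*Ax$, $s=x^*Sx$ and $\sigma=2\operatorname{Im}x^*Mx$. Then $(1-\rho)(s+f+\mathrm i\sigma)=2f$. As in the classical analysis of relaxation methods [13], this gives

$$1-|\rho|^2=\frac{4sf}{(s+f)^2+\sigma^2}>0.\tag{3}$$

The *relaxation time* is $\tau=1/(1-\max|\rho|)$.

The MM algorithm uses the tangent bound

$$y^\top\Big(\sum_i\gamma_i'V_i\Big)^{-1}y\le\sum_i\frac{\gamma_i^2\alpha_i^2}{\gamma_i'}\tag{4}$$

and updates $\gamma_i\leftarrow\gamma_i\alpha_i/\beta_i$ [2]. Its Jacobian at $\hat\gamma$ is $I-\frac12T^{-1}A$, where $T=\operatorname{diag}(\beta_i^2/\hat\gamma_i)$. Comparing Hessians in (4) gives $B\preceq T$. Its relaxation time is thus

$$\tau_{\rm MM}=2\lambda_{\max}(A^{-1}T)\ge1 .$$

The *slowdown* $R$ of a schedule is the supremum of $\tau/\tau_{\rm MM}$ over all $n$, designs, responses and regular minima. We write $R_{\rm com}$ for the supremum over designs whose matrices commute.

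**Example 1** (No Comparison in the Other Direction). Take $V_0=I_2$, $V_1=\operatorname{diag}(1,0)$ and $y=(\sqrt{1+\varepsilon},1)$, so that $\hat\gamma=(1,\varepsilon)$. As $\varepsilon\downarrow0$, the matrix $B=F$ has a positive definite limit, so $\tau$ stays bounded for every schedule. However, $T_{11}\to\infty$, so $\tau_{\rm MM}\to\infty$.

## 3. Comparison with the MM Algorithm

### 3.1. A Global Bound

An MM step from $\gamma$ lowers its surrogate by

$$\mathcal M(\gamma)=\sum_i\gamma_i(\alpha_i-\beta_i)^2,$$

and therefore lowers $G$ by at least this amount. We compare the progress of a cycle with $\mathcal M$.

Consider a cycle from $\gamma$ to $\gamma^+$. Let $\Omega_s$ be the covariance after $s$ updates, so that coordinate $i$ moves $\Omega_i$ to $\Omega_{i+1}$. For a block $J=\{s,\dots,t-1\}$, write $\Omega_J^-=\Omega_s$ and $\Omega_J^+=\Omega_t$. Put

$$X(\mathcal P)=\sum_{J\in\mathcal P}D_2(\Omega_J^+,\Omega_J^-),\qquad Y(\mathcal P)=\sum_{J\in\mathcal P}D_1(\Omega_J^+,\Omega_J^-),\qquad Z=\sum_{j=0}^mD_2(\Omega_j,\Omega_{j+1}).$$

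**Lemma 1.** *Every cycle satisfies*

$$G(\gamma)-G(\gamma^+)\ge(1+\theta)Z+\sum_c\big[p_cY(\mathcal P_c)+q_cX(\mathcal P_c)\big].$$

**Proof.** We follow the value of (1), which starts at $G(\gamma)$. As a function of $\Omega$, it is $(1+\theta)y^\top\Omega^{-1}y$ plus an affine term. By first-order optimality, update $j$ lowers it by at least $(1+\theta)D_2(\Omega_j,\Omega_{j+1})$. Resetting copy $c$ after block $J$ lowers it by $p_cD_1(\Omega_J^+,\Omega_J^-)+q_cD_2(\Omega_J^+,\Omega_J^-)$. After the final resets, it equals $G(\gamma^+)$. □

The decrease earned by one reset controls the change in all the $\alpha_i$ or $\beta_i$ at once. The next lemma plays the role of co-coercivity in smooth convex optimization.

**Lemma 2.** *If $\Omega,C\succ0$, $w_i\ge0$ and $\sum_iw_iV_i\preceq\Omega$, then*

$$\sum_iw_i[\alpha_i(\Omega)-\alpha_i(C)]^2\le D_2(\Omega,C),\qquad\sum_iw_i[\beta_i(\Omega)-\beta_i(C)]^2\le D_1(\Omega,C).$$

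**Proof.** The triangle inequality gives $|\alpha_i(\Omega)-\alpha_i(C)|\le\|V_i^{1/2}(\Omega^{-1}y-C^{-1}y)\|_2$. Squaring and summing proves the first claim.

Let $U=(\Omega^{1/2}C^{-1}\Omega^{1/2})^{1/2}$, with eigenvalues $u_j$. Then $\beta_i(C)=\|V_i^{1/2}\Omega^{-1/2}U\|_F$ and $\beta_i(\Omega)=\|V_i^{1/2}\Omega^{-1/2}\|_F$. In the same way, the second sum is at most

$$\|U-I\|_F^2=\sum_j(u_j-1)^2\le\sum_j(u_j^2-1-2\ln u_j)=D_1(\Omega,C).\qquad\square$$

**Theorem 1** (Global Comparison). *Every cycle, from any $\gamma\ge0$ with $\Omega\succ0$, satisfies*

$$\mathcal M(\gamma^+)\le W\,[G(\gamma)-G(\gamma^+)],\tag{5}$$

*with the following values of $W$.*

1. *For PX-CD($b$) with any $b$, $W=2d$.*
2. *For PX-CD($b$) with $b^2\ge d$, $W=b[1+(1+\sqrt\Lambda)^2]$ on any cycle where its partition satisfies $X\le\Lambda Y$.*
3. *For PXT-CD($k,L$), $W=34k(L^2+1)$.*

**Proof.** Use the seminorm $\|a\|^2=\sum_i\gamma_i^+a_i^2$, and write $\alpha_i^+,\beta_i^+$ for the values at $\gamma^+$. Only indices with $\gamma_i^+>0$ contribute. For these, the derivative of the line search vanishes.

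*Chaining.* Take the tree partitions $\mathcal P_0,\dots,\mathcal P_{L+1}$, now allowing $L=0$. For $1\le\ell\le L+1$, consider the blocks of $\mathcal P_\ell$ inside the $\mathcal P_{\ell-1}$-block of $i$. Let $\mathcal S_\ell(i)$ consist of those that contain or follow $i$, except that we omit $\{i\}$ when $\ell=L+1$. Each $\mathcal S_\ell(i)$ has at most $k$ members. Put

$$a_i=\sum_{\ell=1}^{L+1}\ \sum_{J\in\mathcal S_\ell(i)}|\alpha_i(\Omega_J^+)-\alpha_i(\Omega_J^-)| .$$

Suppose $s=i+1$, or $s$ begins the $\mathcal P_\ell$-block of $i$ for some $1\le\ell\le L$. Then $\{s,\dots,m\}$ is a disjoint union of some of these blocks, so

$$|\alpha_i(\Omega_s)-\alpha_i^+|\le a_i.\tag{6}$$

If $J\in\mathcal S_\ell(i)$, coordinate $i$ has been updated by the end of $J$. Hence $\sum_{i:J\in\mathcal S_\ell(i)}\gamma_i^+V_i\preceq\Omega_J^+$. When $\ell=L+1$, the same holds with $\Omega_J^-$. Apply Cauchy–Schwarz within each level, then Lemma 2 to each block, and the triangle inequality across levels. This gives

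$$\|a\|\le\sqrt k\,\Big(\sqrt Z+\sum_{\ell=1}^L\sqrt{X(\mathcal P_\ell)}\Big).\tag{7}$$

Each schedule in the theorem has one copy with $p=1$. Let $\mathcal P$ be its partition and $Y=Y(\mathcal P)$. Put $a_i'=|\beta_i(C)-\beta_i^+|$, where $C$ is its value during update $i$. Telescoping over the blocks that contain or follow $i$ gives, in the same way,

$$\|a'\|^2\le|\mathcal P|\,Y.\tag{8}$$

*Parts 1 and 2.* The line search gives $\alpha_i(\Omega_{i+1})=\beta_i(C)$, so $\sqrt{\mathcal M(\gamma^+)}\le\|a\|+\|a'\|$. With $(k,L)=(d,0)$, this is at most $\sqrt d(\sqrt Z+\sqrt Y)$. If $b^2\ge d$, the choice $(k,L)=(b,1)$ bounds it by $\sqrt b(\sqrt Z+\sqrt X+\sqrt Y)$. Both claims follow from Cauchy–Schwarz and Lemma 1.

*Part 3.* The line search gives

$$2\alpha_i(\Omega_{i+1})^2=\beta_i(\Omega_0)^2+\frac1L\sum_{\ell=1}^L\alpha_i(C_\ell)^2 .$$

Set $r=1+\sqrt2$. Taking square roots and using (6), we obtain

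$$\Big|\sqrt{(\alpha_i^+)^2+(\beta_i^+)^2}-\sqrt2\,\alpha_i^+\Big|\le a_i'+ra_i .$$

Multiplying and dividing by the conjugate expression shows that the left side is at least $|\alpha_i^+-\beta_i^+|/r$. By (7) and (8),

$$\sqrt{\mathcal M(\gamma^+)}\le r\sqrt Y+r^2\sqrt k\,\Big(\sqrt Z+\sum_{\ell=1}^L\sqrt{X(\mathcal P_\ell)}\Big).$$

Lemma 1 bounds $Y+2Z+L^{-1}\sum_\ell X(\mathcal P_\ell)$ by the decrease in $G$. Cauchy–Schwarz gives (5) with the constant $r^2+r^4k(\frac12+L^2)\le34k(L^2+1)$. □

Summing (5) shows that one of the first $t$ iterates of the binary tree has

$$\mathcal M\le\frac{68\lceil\log_2d\rceil^2\,[G(\gamma^{(0)})-\inf G]}{t}.$$

This is the guarantee that MM obtains from its own surrogate, up to a factor $O(\log^2d)$. Inequality (5) also compares the actual local rates.

**Corollary 1.** *At every regular minimum, $\tau\le4W\tau_{\rm MM}$. In part 2, one may take $\Lambda=2\lambda_{\max}(F^{-1}B)$.*

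**Proof.** Apply (5) at $\hat\gamma+\varepsilon e$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. With $e^+=(I-M^{-1}A)e$ and $\|e\|_A^2=e^\top Ae$, we get

$$\frac{\|e^+\|_A^2}{2\tau_{\rm MM}}\le\frac14(e^+)^\top AT^{-1}Ae^+\le\frac W2\big(\|e\|_A^2-\|e^+\|_A^2\big).$$

Hence $1-|\rho|^2\ge1/(1+W\tau_{\rm MM})$ for every eigenvalue, and $\tau\le2(1+W\tau_{\rm MM})\le4W\tau_{\rm MM}$.

The divergences $D_2$ and $D_1$ are integrals of their Hessians along the same segment. Near $\hat\gamma$, they therefore satisfy $D_2\le\Lambda D_1$ for any fixed $\Lambda>2\lambda_{\max}(F^{-1}B)$. Letting $\Lambda$ decrease proves the last claim. □

Taking $k=\lceil d^{1/(L+1)}\rceil$ gives a schedule of depth at most $L$ with $R=O(L^2d^{1/(L+1)})$.

### 3.2. The Binary Tree

For commuting designs, a direct eigenvalue argument saves one logarithm.

**Theorem 2** (Binary Tree). *The binary tree has $R\le3\lceil\log_2d\rceil^2$ and $R_{\rm com}\le4\lceil\log_2d\rceil$.*

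**Proof.** Let $B_\ell$ be the block-diagonal part of $B$ for $\mathcal P_\ell$, and let $\bar B=L^{-1}\sum_{\ell=1}^LB_\ell$. Then $M$ is the lower triangle of $2B+2\bar B$, and $S=F+2\bar B+4B_{L+1}$.

Take an eigenvector for a dominant eigenvalue, normalized by $x^*Tx=1$. Put $s_\ell=x^*B_\ell x$. Since $F\preceq2B\preceq2T$, we have $0\le s_\ell\le1$ and

$$s\le8,\qquad\sum_{\ell=1}^{L+1}s_\ell\le\frac{Ls}2,\qquad\frac2{\tau_{\rm MM}}\le f\le2x^*Bx\le4s_1\le2Ls .$$

The strictly lower triangle of $M$ splits into rectangles, one for each pair of sibling blocks $J,J'$. On each rectangle, $M$ equals $B$ times a constant in $[2,4]$. If $x_J$ denotes the restriction of $x$ to $J$, then $2|x_{J'}^*Bx_J|\le x_J^*Bx_J+x_{J'}^*Bx_{J'}$. Thus

$$|\sigma|\le4\sum_{\ell=1}^{L+1}s_\ell\le\min\{2Ls,\ 4(L+1)\}.$$

By (3) and $\tau_{\rm MM}\ge1$,

$$\tau\le\frac2{1-|\rho|^2}\le\frac sf+\frac fs+\frac{\sigma^2}{2sf}\le\Big(4+2L+\frac{L|\sigma|}2\Big)\tau_{\rm MM}.$$

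The bracket is at most $2L^2+4L+4\le3(L+1)^2$.

For a commuting design, simultaneous diagonalization shows that every $B_{ij}$ is nonnegative. Then $|\sigma|\le4\sum_{i,j}B_{ij}|x_i||x_j|\le4$, and the bracket is at most $4(L+1)$. □

## 4. Lower Bounds

We now show that no schedule improves on these orders. The examples have a nearly singular Hessian, and a cycle mostly rotates the error within its flat directions.

### 4.1. Slow Modes

In this section, $k\ge3$ is the size of a set $\mathcal I$ of coordinates, relabeled $0,\dots,k-1$ in order. All other coordinates will be decoupled, with eigenvalues in $[0,3/4]$ for both algorithms. On $\mathcal I$, consider

$$B=B_0+\delta I,\qquad F=F_0+\delta I,\qquad T=(1+\delta)I.\tag{9}$$

Here $B_0,F_0\succeq0$, the diagonal of $B_0$ is positive, and $A_0=2B_0-F_0$ is positive semi-definite and singular. Let $M_0$ be the matrix (2) at $\delta=0$, and let $N$ be its orthogonal compression to $\ker A_0$.

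**Lemma 3.** *As $\delta\downarrow0$, $\tau/\tau_{\rm MM}\to1/[2\min_\lambda\operatorname{Re}(1/\lambda)]$, where $\lambda$ runs over the eigenvalues of $N$.*

**Proof.** We have $\tau_{\rm MM}=2(1+\delta)/\delta$. Since $M_0+M_0^\top\succ0$, every $\lambda$ has positive real part.

Let $\nu=\dim\ker A_0$. The eigenvalues of the Jacobian are $1-\mu$, where $\det(A-\mu M)=0$. As a polynomial in $z$, $\delta^{-\nu}\det(A-\delta zM)$ converges to a positive multiple of $\det(I-zN)$. Thus $\nu$ eigenvalues have the form $1-\delta/\lambda+o(\delta)$.

Since $N$ is invertible, $\det(A_0-\mu M_0)$ vanishes to order exactly $\nu$ at zero. The remaining eigenvalues therefore converge to eigenvalues $\rho\ne1$ of $I-M_0^{-1}A_0$. These have $f>0$, so they lie strictly inside the unit circle by (3). □

Let $P$ be the orthogonal projector onto the discrete Fourier modes of frequencies $-h,\dots,h$, and define

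$$x_j=k^{-1/2}e^{2\pi\mathrm i(h+1)j/k},\qquad P'=I-xx^*-\bar x\bar x^*,\qquad B_0=(1-\varepsilon)P+\varepsilon P'.$$

We use two cases:

* **Case D:** $h=0$ and $F_0=B_0$.
* **Case G:** $k=4h+2$ with $h\ge1$, and $F_0=\mathbf 1\mathbf 1^\top/k$.

Appendix A shows that, for small $\varepsilon\ge0$ and any $\delta>0$, both cases of (9) are limits, up to scale, of regular minima of actual models. In Case D, those models have commuting designs and $B=F$.

**Lemma 4.** *Let $z=x^*M_0x$, evaluated at $\varepsilon=0$. Then $(\operatorname{Im}z)^2/(2\operatorname{Re}z)$ is a lower bound for $R_{\rm com}$ in Case D, and for $R$ in Case G.*

**Proof.** For small $\varepsilon>0$, we have $B_0\preceq A_0\preceq2B_0$. Hence $\ker A_0$ has the orthonormal basis $\sqrt2\operatorname{Re}x,\sqrt2\operatorname{Im}x$. The real $2\times2$ matrix $N$ has a positive definite symmetric part, and so

$$\operatorname{tr}N=2\operatorname{Re}x^*M_0x,\qquad\det N\ge(\operatorname{Im}x^*M_0x)^2 .$$

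Moreover, $2\min_\lambda\operatorname{Re}(1/\lambda)\le\operatorname{tr}N^{-1}=\operatorname{tr}N/\det N$. Both relaxation times are continuous in $(B,F,T)$ and invariant under a common scaling. We may therefore apply Lemma 3 and let $\varepsilon\downarrow0$. □

### 4.2. Optimality

**Theorem 3** (Lower Bounds). *There are absolute constants $c>0$ and $d_0$ such that the following hold.*

1. *A schedule of depth at most $L$ has $R_{\rm com}\ge c\,d^{1/(L+1)}$ if $d\ge3^{L+1}$. For $d\ge9$, PX-CD($b$) has $R_{\rm com}\ge c\max\{b,d/b\}$.*
2. *Every schedule has $R_{\rm com}\ge c\log d$ if $d\ge d_0$.*
3. *Every schedule has $R\ge c\log^2d$ if $d\ge d_0$.*

*Parts 1 and 2 remain true when only minima with $B=F$ are allowed.*

**Proof.** Put $K=K^p+2K^q$, whose entries lie in $[0,3]$. In Case D at $\varepsilon=0$, the matrix $M_0$ has entries $(1+K_{ij})/k$ for $j\le i$. For $w\in[0,3]$, let $E=\sum_{i>j}|K_{ij}-w|$, summed within $\mathcal I$. Summing a geometric series gives

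$$kz=2+2\theta-\frac{1+w}2\Big(1+\mathrm i\cot\frac\pi k\Big)+\xi,\qquad|\xi|\le\frac Ek .$$

For $k\ge3$, we have $\frac12\cot(\pi/k)\ge k/11$. If $E\le k^2/11$, Lemma 4 yields

$$R_{\rm com}\ge\frac{(k/11-E/k)^2}{7k+2E}.\tag{10}$$

*Part 1.* Call $\mathcal I$ *homogeneous* if each copy puts its elements either all in one block or all in different blocks. Then $K$ is constant off the diagonal. Taking $w$ to be this constant gives $E=0$ and $R_{\rm com}\ge k/847$. For PX-CD($b$), take either a full block or one index from each block.

Say that a copy *cuts* an interval if the interval meets at least two of its blocks. We claim that an interval of length $k^{L+1}$ cut by at most $L$ copies contains a homogeneous set of size $k$. This is clear for $L=0$. For $L\ge1$, split the interval into $k$ runs of length $k^L$. If some run is cut by at most $L-1$ copies, use induction. Otherwise each of the $L$ copies cuts every run, and the first indices of the runs form a homogeneous set. Now take $k=\lfloor d^{1/(L+1)}\rfloor$.

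*Part 2.* Extend the partitions periodically to $\mathbb Z$. The entry $K_{ij}$ can only decrease as the interval between $i$ and $j$ grows. Define

$$\bar K(s)=\frac1d\sum_{a=0}^{d-1}K_{a,a+s},\qquad g_u=\bar K(u)-\bar K(u+1)\ge0,$$

so that $\sum_{u\ge1}g_u\le3$. For the window $\mathcal I=\{a,\dots,a+k-1\}$, choose $w=K_{a,a+k-1}$. The average of $E$ over $0\le a<d$ is

$$\sum_{s=1}^{k-1}(k-s)\,[\bar K(s)-\bar K(k-1)]\le k^2\eta_k,\qquad\eta_k:=\frac1k\sum_{1\le u<k}ug_u .$$

Summing over powers of two gives $\sum_k\eta_k\le2\sum_{u\ge1}g_u\le6$. Some power of two $k\in[\sqrt d,d/2]$ therefore has $\eta_k=O(1/\log d)$. At least half of the windows lie inside $\{0,\dots,m\}$, so one of those has $E\le2k^2\eta_k$. For large $d$, inequality (10) gives $R_{\rm com}\ge c\log d$.

*Part 3.* Use Case G with the largest $k=4h+2\le d$. At $\varepsilon=0$,

$$(M_0)_{ij}=2(1+K^q_{ij})P_{ij}-\frac{1-K^p_{ij}}k,\qquad j\le i .$$

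The second term contributes at most $1$ to $|z|$. We have $Px=0$, $P_{ii}=\frac12$ and $K^q\circ P\preceq\theta I$. The first term therefore contributes at most $\theta+(1+\theta)/2\le2$ to $\operatorname{Re}z$. Hence $\operatorname{Re}z\le3$.

For $s=i-j>0$, the Dirichlet kernel gives $P_{ij}=\sin(\pi s/2)/[k\sin(\pi s/k)]$. Since $2\pi(h+1)/k=\pi/2+\pi/k$,

$$-P_{ij}\operatorname{Im}(\bar x_ix_j)=\begin{cases}k^{-2}\cot(\pi s/k),&s\text{ odd},\\0,&s\text{ even}.\end{cases}$$

There are $k-s$ pairs at lag $s$, and $1\le1+K^q_{ij}\le2$. Grouping the lags $s$ and $k-s$, we obtain

$$-\operatorname{Im}z\ge\frac2{k^2}\sum_{\substack{s<k/2\\s\text{ odd}}}(k-3s)\cot\frac{\pi s}k-1=\frac{\ln k}\pi-O(1).$$

Lemma 4 completes the proof. □

Together with Corollary 1 and Theorem 2, this proves every row of the table in Section 1. It also shows that no schedule satisfies (5) for all models with $W=o(\log^2d)$.

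## 5. Numerical Results

The numbers in this section come from exact formulas; we report no simulations. We use Case D with $\varepsilon=0$ and $k=d$. Each component then has some observations of its own, while most observations depend only on the average of the components. The Hessian is the equicorrelated matrix of [5].

**Proposition 1.** *Suppose that $b$ divides $d$. In this design, PX-CD($b$) satisfies*

$$\lim_{\delta\downarrow0}\frac\tau{\tau_{\rm MM}}=\frac1{d\,\min_r\,(1-\operatorname{Re}r^{-1})},$$

*where $r$ runs over the roots $r\ne1$ of $\big[(1+r^b)/2\big]^{d/b}=1$.*

**Proof.** Let $s_j$ be the partial sums of a vector $v$, and let $s$ be the partial sum just before the block containing $j$. Then $d(M_0v)_j=2s_j-s$.

Given a root $r$, start from $s=0$ and define $v$ by $2s_j-s+1=r^a(s+1)$, where $j$ is the $a$-th index of its block. Then $dM_0v=\lambda v-\mathbf 1$, with $\lambda=2/(1-r^{-1})$. Each block multiplies $s+1$ by $(1+r^b)/2$, so $\mathbf 1^\top v=0$. Thus $\lambda/d$ is an eigenvalue of $N$. The $d-1$ roots are distinct and give all the eigenvalues. Lemma 3 now applies. □

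The limit is $1/[2d\sin^2(\pi/d)]$ for PX-CD and $[9+\cot^2(\pi/d)]/(12d)$ for PXI-CD. For exact coordinate descent, $M$ is half that of PX-CD, and so is the limit.

**Table 1.** Limiting values of $\tau/\tau_{\rm MM}$. Values below one favor coordinate descent.

| Method | $d=100$ | $d=10{,}000$ |
|---|---|---|
| PX-CD | 5.07 | 507 |
| Exact coordinate descent | 2.53 | 253 |
| PXI-CD | 0.85 | 84.4 |
| PX-CD($\sqrt d$) | 0.30 | 2.49 |

At $d=100$, refreshing every ten coordinates is almost three times faster than PXI-CD, in cycles, and needs a tenth of the factorizations per cycle.

As $d\to\infty$, the relaxation times of exact coordinate descent, PX-CD and PXI-CD approach the ratio $1:2:\frac13$. The iteration counts for $m=100$ in Tables 4–6 of [3] have ratios near $1:1.7:0.5$. Those experiments use a different design, so the agreement is only suggestive. Proposition 1 does prove that the ordering observed there can arise from the refresh rule alone.

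## 6. Conclusions

Refreshing the expanded parameter once per cycle and refreshing it after every coordinate both allow a slowdown of order $d$ relative to MM. Refreshing at intermediate scales removes most of this loss. With a fixed number $L$ of copies refreshed within the cycle, the optimal order is $d^{1/(L+1)}$. The binary tree attains the optimal order $\log^2d$ in general, and $\log d$ for commuting designs.

The rates are measured in cycles and concern regular minima, whereas inequality (5) also holds at boundary points and far from any minimum. We have not optimized the constants. The guarantees for the binary tree fall below the slowdown of PX-CD in Section 5 only when $d$ is roughly a thousand or more for commuting designs, and ten thousand or more in general. Its practical value at moderate $d$ therefore needs experiments. Our lower bounds do not cover schedules that are random, adaptive or different from one cycle to the next.

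## Abbreviations

| | |
|---|---|
| MM | Majorization–minimization |
| PX-CD | Parameter-expanded coordinate descent |
| PXI-CD | PX-CD with immediate refresh |
| PXT-CD | PX-CD with a tree schedule |

## Appendix A. Construction of the Designs

We build models with a stationary point at $\hat\gamma=\mathbf 1$. The quantities $\alpha_i^2$, $\beta_i^2$, $B$ and $F$ add over independent groups of observations.

Consider one observation with variance $v^\top\gamma$, where $v$ is a probability vector. It adds $v_i$ to $\beta_i^2$ and $vv^\top$ to $F$. If its response is $1$, it adds the same amounts to $\alpha_i^2$ and $B$. If its response is $0$, it adds nothing to them.

Give each of the $d$ coordinates $n_1$ observations with $v=e_i$ and response $1$. After scaling, these produce the terms $\delta I$ in (9). Coordinates outside $\mathcal I$ receive nothing else. Their eigenvalues are $1/2$ for MM and $1-1/(2+2\theta)$ for the schedule.

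**Case D.** Let $u$ run over a real orthonormal basis of the range of $P'-P$. Add observations with response $1$ and $v=(\mathbf 1\pm u)/k$ on $\mathcal I$. For $k>3$, their contribution to $B=F$, divided by their common contribution to $\beta_i^2$, is

$$P+\frac{P'-P}{k(k-3)}.$$

Observations with $v=\mathbf 1/k$ contribute $P$ in the same normalization. Mixing the two kinds in suitable limiting proportions gives $B_0$ for every small $\varepsilon\ge0$. For $k=3$, we have $P'=P$, and the second kind suffices.

**Case G.** Let $Q$ be a real circulant projector with $Q\mathbf 1=\mathbf 1$. On its range, take $V_i=Qe_ie_i^\top Q$ and the response $\sqrt a\,\mathbf 1$. This group contributes

$$\alpha_i^2=a,\qquad\beta_i^2=Q_{ii},\qquad B=aQ,\qquad F=Q\circ Q .$$

Add $n_0$ observations with $v=\mathbf 1/k$ and response $0$. Put $a_0=n_0/k+P_{ii}+P'_{ii}$, which does not depend on $i$. Then add the two groups $(Q,a)=(P,(1-\varepsilon)a_0)$ and $(P',\varepsilon a_0)$.

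On $\mathcal I$, we now have $\alpha_i^2=\beta_i^2=a_0+n_1$, so $\mathbf 1$ is stationary. Divide by $a_0$ and let $n_0,n_1\to\infty$ with $n_1/a_0\to\delta$. The limit is (9).

In both cases the limiting Hessian is at least $\delta I$, so the minima are eventually regular. To meet the standing assumptions, add a small multiple of the identity to every $V_i$. The regular minimum persists by the implicit function theorem, and $(B,F,T)$ varies continuously. In Case D, also reset $y_j=\Omega_{jj}^{1/2}$, which keeps $\hat\gamma=\mathbf 1$ and $B=F$. Finally, the transformation $y\mapsto V_0^{-1/2}y$ makes $V_0=I$. It leaves $(B,F,T)$ unchanged and keeps a diagonal design diagonal.
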